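# More Memory Can Slow L-BFGS Down: A Sharp Linear Law

Claude

*Autonomous unpublished manuscript*

## Abstract

L-BFGS is a standard solver for large smooth problems, including the dual of entropic optimal transport. Its convergence guarantees deteriorate as the number $m$ of stored pairs grows, although gradient descent ($m=0$) and BFGS ($m=\infty$) both need only $O(\kappa\log(1/\varepsilon))$ iterations on functions with condition number $\kappa$. We prove that the deterioration is real. For every large odd $m$, all large $\kappa$ and all small $\varepsilon$, L-BFGS with its standard scaling can need $\Omega(m\kappa\log(1/\varepsilon))$ iterations on a smooth strongly convex function, even when every line search is almost exact. For a fixed initial matrix of the natural scale we prove the same lower bound and a matching upper bound. The worst-case complexity is then exactly linear in the memory.

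## 1 Introduction

Many learning procedures call a general-purpose optimizer in their inner loop, and L-BFGS (Nocedal, 1980; Liu & Nocedal, 1989) is a common choice. Yin et al. (2025) use it to evaluate the Sinkhorn loss when constructing Wasserstein coresets. To certify this inner solver, they make its linear rate explicit. Their contraction factor $r$ has a curious feature: $1-r$ decays at least exponentially in the number $m$ of stored pairs. Read literally, the bound says that storing more curvature information is harmful. We ask whether any part of this dependence belongs to the algorithm rather than to the proof.

Three lines of earlier work bear on the question. The first gives upper bounds for L-BFGS by controlling the spectrum of each quasi-Newton matrix separately. Zhao et al. (2018), for example, bound its condition number by roughly $(m+1)\kappa^{m+1}$. Other guarantees come from modifying the algorithm (Gao et al., 2023; Li, 2026).

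The second concerns full BFGS. Building on the trace and determinant argument of Powell (1976), Rodomanov (2024) and Jin et al. (2024) obtained explicit global rates. The latter match gradient descent, and Ding et al. (2026) extend this to the Polyak–Łojasiewicz condition. Both ends of the range $0\le m\le\infty$ thus have complexity $O(\kappa\log(1/\varepsilon))$, which suggests that every $m$ should.

The third constructs bad trajectories. BFGS can fail on nonconvex functions (Dai, 2002; Mascarenhas, 2004), and scaled L-BFGS with one pair can fail on a nonsmooth convex function (Asl & Overton, 2021). To our knowledge, no lower bound that grows with the memory was known for L-BFGS on smooth strongly convex functions.

We prove such a bound. The contributions are:

(i) With the standard scaling or a constant scaling, L-BFGS is slower in the worst case than both gradient descent and BFGS, by a factor of order at least $m$ (Theorem 3.1). This is the main result.

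(ii) For the constant scaling the factor $m$ is sharp (Theorem 3.2). This determines the correct dependence on memory in bounds of the kind proved by Yin et al. (2025).

(iii) We give a method for building slow quasi-Newton trajectories. We solve the recursion exactly in a degenerate metric, and then treat the gradients as controls to carry that solution over to the Euclidean metric.

Designing an orbit first and fitting a function afterwards is an idea of Powell (1984). Goujaud et al. (2023) combined it with convex interpolation to study the heavy-ball method.

Section 2 fixes notation, Section 3 states the results, Section 4 describes the construction, and Section 5 discusses its scope. Explicit formulas are in Appendix A and all proofs are in Appendix B.

## 2 Background

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension, and let $\kappa=L/\mu$. We write
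$$g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad q_k=y_k^{\rm T}s_k,\quad \tau_k=\|y_k\|^2/q_k,$$
and $\Delta_k=f(x_k)-\min f$. L-BFGS takes $s_k=-t_kH_kg_k$ with $t_k>0$. The matrix $H_k$ is obtained from $\gamma_kI$ by applying
$$H\mapsto (I-s_jy_j^{\rm T}/q_j)\,H\,(I-y_js_j^{\rm T}/q_j)+s_js_j^{\rm T}/q_j \tag{1}$$
for the last $\min\{k,m\}$ pairs, oldest first. We consider two scalings.

- **(S)** The standard scaling $\gamma_k=1/\tau_{k-1}$, with $\gamma_0>0$ arbitrary.
- **(C)** A constant scaling $\gamma_k=\gamma=\chi/L$. Yin et al. (2025) analyze $\gamma=1$.

The Wolfe conditions, with $0<c_1<1/2$ and $c_1<c_2<1$, are
$$f(x_{k+1})\le f(x_k)+c_1g_k^{\rm T}s_k,\qquad g_{k+1}^{\rm T}s_k\ge c_2\,g_k^{\rm T}s_k .$$

We use two published results. For triples $(x_i,g_i,f_i)$, put $D_{ki}=f_k-f_i-g_i^{\rm T}(x_k-x_i)$.

**Proposition 2.1** (Taylor et al., 2017). *Finitely many triples are the points, gradients and values of some $f\in\mathcal F_{\mu,L}$ if and only if, for all $i,k$,*
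$$D_{ki}\ge\frac{\|g_k-g_i\|^2/L+\mu\|x_k-x_i\|^2-2(\mu/L)(g_k-g_i)^{\rm T}(x_k-x_i)}{2(1-\mu/L)} .$$

Since $(g_k-g_i)^{\rm T}(x_k-x_i)=D_{ki}+D_{ik}$, for $\kappa\ge2$ it suffices that, for all $i,k$,
$$D_{ki}\ge \|g_k-g_i\|^2/L+\mu\|x_k-x_i\|^2. \tag{2}$$

**Proposition 2.2** (Hautus, 1970). *Let $A,B$ be real matrices. Some $F$ makes the spectral radius of $A+BF$ less than one if and only if no nonzero complex row vector $p$ satisfies $pB=0$ and $pA=zp$ with $|z|\ge1$.*

## 3 Worst-Case Complexity of L-BFGS

**Theorem 3.1.** *There are absolute constants $C,\chi_0,m_*$ with the following property. Use (C) with $\chi\ge\chi_0$, or use (S) and put $\chi=1$. For every odd $m\ge m_*$ and every $\kappa\ge\kappa_0(m,\chi)$, there is $c_0>0$ such that, for every $N$, some $f\in\mathcal F_{\mu,L}$ admits an L-BFGS run, started with empty memory, with*
$$\Delta_k\ \ge\ c_0\exp\Big(-\frac{C\chi\,k}{m\kappa}\Big)\Delta_0,\qquad 0\le k\le N .$$
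*Every step of this run satisfies*
$$f(x_k)-f(x_{k+1})\ge\big(\tfrac12-Cm^{-1/2}\big)|g_k^{\rm T}s_k|,\qquad |g_{k+1}^{\rm T}s_k|\le m^{-1/2}|g_k^{\rm T}s_k| . \tag{3}$$

By (3), the strong Wolfe conditions hold for any prescribed $c_1,c_2$ once $m$ is large. The next theorem limits how large the slowdown can be.

**Theorem 3.2.** *Let $f\in\mathcal F_{\mu,L}$, assume the Wolfe conditions, and put $c=c_1(1-c_2)$. For all $m$ and $N$,*
$$\frac{\Delta_N}{\Delta_0}\le\exp\Big(-\frac{2c\chi N}{(1+\chi)(1+m\chi)\kappa}\Big)\ \text{ under (C)},\qquad \frac{\Delta_N}{\Delta_0}\le\exp\Big(-\frac{cN}{(m+1)\kappa^{3/2}}\Big)\ \text{ under (S)}.$$
*For full BFGS, the first bound holds with $m$ replaced by $1$.*

The last sentence is known in substance (Jin et al., 2024; Ding et al., 2026) and is included for comparison. Let $N(\varepsilon)$ be the least $N$ such that $\Delta_N\le\varepsilon\Delta_0$ for all $f\in\mathcal F_{\mu,L}$ and all runs with Wolfe steps. The two theorems give the following.

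**Corollary 3.3.** *Fix $c_1,c_2$ and $\chi\ge\chi_0$. For large odd $m$, large $\kappa$ and small $\varepsilon$, chosen in this order:*

| Method | $N(\varepsilon)/\log(1/\varepsilon)$ |
|---|---|
| Gradient descent | $O(\kappa)$ |
| L-BFGS, scaling (C) | $\Theta(m\kappa)$ |
| L-BFGS, scaling (S) | $\Omega(m\kappa)$ and $O(m\kappa^{3/2})$ |
| BFGS | $O(\kappa)$ |

The proof of Theorem 3.2 uses curvature bounds only on the initial level set. Suppose the Hessian of the reduced Sinkhorn dual lies between $M_1I$ and $M_2I$ there. Then Theorem 5.2(a) of Yin et al. (2025) holds with
$$r=\exp\Big(-\frac{2c_1(1-c_2)M_1}{(1+M_2)(1+mM_2)}\Big).$$
By Theorem 3.1, no argument based only on smoothness, strong convexity and the Wolfe conditions can remove this factor $m$.

## 4 Construction of a Slow Run

The gradient will have a component of order $\sqrt m$ along a direction $\mathbf a$, and this component will rise and fall by one at alternate steps. Each stored pair then reports curvature along $\mathbf a$. The $m$ reports add up, so the method behaves as if the curvature were of order $m$. It gains $O(1)$ per step, where a gradient step would gain order $m$.

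From now on $m$ is large and odd, $n=m+1$ and $\sigma_k=(-1)^k$. The letter $C$ and the constants in $O(m^{-1/2})$ are absolute. Constants in limits as $\eta\to0$ may depend on $m$.

### 4.1 An Exact Orbit in a Degenerate Metric

We work in $E\oplus Z$, where $E=\mathbb R^m$ and $Z$ is an infinite-dimensional separable real Hilbert space containing orthonormal vectors $\mathbf a,\mathbf b,\mathbf c$. Let $J_\eta=\eta^2\Pi_E+\Pi_Z$, where $\Pi$ denotes orthogonal projection.

An *$\eta$-run* is a sequence $(x_k,g_k)$ that obeys the L-BFGS recursion with initial matrices $\gamma_kJ_\eta$ and with $\tau_k=y_k^{\rm T}J_\eta y_k/q_k$. No function is involved yet. For $\eta>0$ and any vector $P$, the substitution
$$X=P+J_\eta^{-1/2}x,\qquad G=J_\eta^{1/2}g \tag{4}$$
turns an $\eta$-run into an ordinary run.

Appendix A defines a *reference orbit* $(x_k,g_k)_{k\in\mathbb Z}$ depending on two parameters, which we take in the range
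$$|K-\sqrt n/4|\le1/n,\qquad|\theta|\le1/n. \tag{5}$$
It also defines $\beta=K/n$, a unit vector $\mathbf e\in E$, and vectors $\bar g,V\in\operatorname{span}(\mathbf a,\mathbf b)$ with $\|\bar g\|^2\ge m/20$.

**Proposition 4.1.** *The reference orbit is a $0$-run with $q_k=1+O(m^{-1/2})$, and it has the following properties.*

*(a) $\Pi_Zg_k=\bar g-\sigma_k\mathbf a/2$, $\ g_k^{\rm T}s_k=\beta\sigma_k-q_k$, and $g_k^{\rm T}s_j=\beta\sigma_j$ for $k-m\le j<k$. Moreover $g_k^{\rm T}V=1+O(m^{-1/2})$.*

*(b) With $\Theta=I-V\mathbf e^{\rm T}$, we have $x_{k+n}=x_n+\Theta x_k$ and $g_{k+n}=\Theta^{-\rm T}g_k$.*

*(c) With $f_k=-k/2$ and $\ell=|k-i|$, we have $D_{ki}\ge(\ell+\ell^2/n)/10$ and $\|\Pi_E(x_k-x_i)\|^2\le C(n\ell+\ell^2)$.*

### 4.2 Gradients as Controls

The *state* at time $0$ is $\Sigma=(x_0,g_0,(s_j,y_j)_{-m\le j<0})$, and a *control* is $U=(t_k,g_{k+1})_{0\le k\le m}$. Together they determine the state of a $0$-run at time $n$. Pull this state back by the symmetry in Proposition 4.1(b), and call the result $\Phi_0(\Sigma,U)$. The symmetry maps $0$-runs to $0$-runs because $\Theta J_0\Theta^{\rm T}=J_0$.

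The reference orbit gives a fixed point $\Phi_0(\bar\Sigma,\bar U)=\bar\Sigma$. Let $A$ and $B$ be the two partial derivatives of $\Phi_0$ there.

**Proposition 4.2.** *For some $(K,\theta)$ satisfying (5), there is a bounded operator $F$ such that $A+BF$ has spectral radius less than one.*

We fix such parameters.

### 4.3 Bending the Orbit

The reference orbit follows a parabola to infinity. We wrap it around a slowly shrinking sphere, along a curve that does not return. Put $Q=\sum_{k=0}^mq_k$, $\bar v=\bar g^{\rm T}V$ and
$$\mu_0=\eta^2\bar v/Q,\qquad P=\bar g/\mu_0,\qquad\lambda=\mu_0/\|\bar g\|^2,\qquad F_k=\exp(-\lambda k)/(2\lambda).$$

**Proposition 4.3.** *There is a bounded skew-symmetric operator $\Omega$ such that $R=\exp(-\lambda n/2)\exp(\eta\Omega)$ has the following properties.*

*(a) In the coordinates (4), the affine map $(X,G)\mapsto(RX,RG)$ converges in norm, as $\eta\to0$, to the symmetry in Proposition 4.1(b).*

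*(b) Call $(X_k,G_k)_{k\ge0}$ $\delta$-close if, for all $r\ge0$ and $0\le j<n$, the coordinates (4) of $(R^{-r}X_{rn+j},R^{-r}G_{rn+j})$ are within $\delta$ of $(x_j,g_j)$. Let $C_0$ be a large absolute constant. If $\eta,\delta$ are small and the sequence is $\delta$-close, then the triples $(X_k,G_k,F_k)$ satisfy (3). Together with $(0,0,0)$, they also satisfy (2) with $L=C_0$ and $\mu=\mu_0/C_0$.*

### 4.4 Starting from an Empty Memory

It remains to load the memory. When each gradient is much smaller than its predecessor, $y_i\approx-g_i$, so $s_i$ is almost a positive multiple of $H_iy_i$. Pairs of this kind are enough.

**Proposition 4.4.** *There is a state $\tilde\Sigma$, differing from $\bar\Sigma$ only in the vectors $y_j$, from which the control $\bar U$ reproduces the reference steps $s_0,\dots,s_m$. For small $\eta>0$ there is a list of at most $2m+1$ pairs $(\hat S_i,\hat Y_i)$ such that:*

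*(a) $\hat S_i$ is a positive multiple of $\hat H_i\hat Y_i$, where $\hat H_i$ is the ordinary L-BFGS matrix formed from the preceding pairs;*

*(b) $\|\hat Y_i\|^2+\mu_0\|\hat S_i\|^2\le C\,\hat Y_i^{\rm T}\hat S_i$;*

*(c) the last $m$ pairs $(J_\eta^{1/2}\hat S_i,J_\eta^{-1/2}\hat Y_i)$ converge to the pairs of $\tilde\Sigma$ as $\eta\to0$.*

## 5 Discussion

A finite memory can be worse than both no memory and unlimited memory, and with a constant scaling the loss is exactly linear in $m$.

The lower bound is an asymptotic, worst-case statement. We prove it for large odd $m$, we do not estimate $\kappa_0$ or $c_0$, and the dimension grows with $N$. The step lengths satisfy (3), but they are not generated by a particular line search routine. The hard functions are not Sinkhorn duals, whose additional structure may permit better rates. For the standard scaling, a factor $\sqrt\kappa$ separates the two bounds, and the exact exponent of $\kappa$ remains open.

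## Appendix

## A Explicit expressions for the reference orbit

**Scalars.** Let $\beta=K/n$ and $h_k=\theta-\sigma_k/2$. Define

$$\text{(S):}\quad\tau_k=1-\frac{\sigma_k}{2(K-\theta)},\quad\gamma_k=\frac1{\tau_{k-1}},\quad\omega^2=\frac14-\theta^2-\beta\Big(K+\theta-\frac3{4(K-\theta)}\Big);$$
$$\text{(C):}\quad\tau_k=1,\quad\gamma_k=2,\quad\omega^2=\frac14-\theta^2-\beta\Big(\theta+\frac K2\Big).$$

In both cases $\tau_0+\tau_1=2$, and substitution shows that for both parities of $k$,
$$\omega^2=-h_{k+1}(h_k+\beta\tau_k)-(K-\sigma_k)\beta/\gamma_k. \tag{6}$$
Put
$$q_k=\frac1{\tau_k},\qquad\nu_k=\frac\beta{\gamma_k}-h_k-\beta\tau_k,\qquad t_k=\frac{\sigma_kq_k}{\gamma_k\nu_k},$$
$$z_k=\frac{(h_k+\beta\tau_k)\mathbf a+\omega\mathbf b}{\nu_k},\qquad V=z_0-z_1,\qquad\bar g=(K+\theta)\mathbf a+\omega\mathbf b .$$
Under (5), up to errors $O(m^{-1/2})$, we have $q_k=1$, $\nu_k=\sigma_k/2$, $V=4\omega\mathbf b$, and $\omega^2=3/16$ or $7/32$. In particular $t_k>0$ and $1\le\|V\|\le2$.

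**A frame of $E$.** For $-m\le j<0$, let $\iota_j=2$ if $j$ is odd and $\iota_j=1$ otherwise. Let $\pi_j=\frac12\sum_{k=j}^{-1}(-\frac12)^{k-j}\in[\frac14,\frac12]$. Choose an orthogonal basis $(o_j)$ of $E$ with $\|o_j\|^2=n\iota_j/(2\pi_j)\in[n,4n]$.

Define an $n$-periodic sequence by $T_{-n}=0$ and $T_k=(o_k-T_{k-1})/2$ for $-m\le k<0$. Put
$$\xi_k=T_k+T_{k-1},\qquad\mathbf e=\frac2n\sum_{k=-m}^{-1}T_k=\frac2n\sum_j\pi_jo_j .$$
Then $\mathbf e^{\rm T}o_j=\iota_j$, so $\mathbf e^{\rm T}T_k$ equals $1$ for odd $k$ and $0$ for even $k$. Consequently
$$\|\mathbf e\|=1,\qquad\mathbf e^{\rm T}\xi_k=1,\qquad\sum_{k=0}^m\sigma_k\xi_k=0,\qquad\sum_{k=0}^mq_k\xi_k=Q\mathbf e .$$
The vectors $\xi_{-m},\dots,\xi_{-1}$ are triangular in the basis $(o_j)$, with nonzero diagonal. By the alternating relation, any $m$ consecutive $\xi_k$ therefore form a basis. Telescoping gives
$$2\xi_k+\sigma_k\sum_{j=-m}^{k-1}\sigma_j\xi_j=o_k,\qquad-m\le k<0. \tag{7}$$

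**Steps and gradients.** Let $x_0=0$ and $s_k=q_ku_k$, where
$$u_k=\xi_k-\frac knV-\frac{\sigma_k}{2n}(z_0+z_1)+\zeta .$$
The constant vector $\zeta\in\operatorname{span}(\mathbf a,\mathbf b)$ is chosen so that
$$x_n=Q\mathbf e-\frac Q2V-\frac n{2\|\bar g\|^2}\bar g. \tag{8}$$
Finally, $g_k$ is the unique vector with $\Pi_Zg_k=\bar g-\sigma_k\mathbf a/2$ and $g_k^{\rm T}s_j=\beta\sigma_j$ for $k-m\le j<k$.

## B Proofs of theorems

### B.1 Technical Lemmas

The first lemma is the usual two-loop recursion (Nocedal, 1980). It follows from (1) by induction, and only requires $q_j\ne0$.

**Lemma 1.** *Let $H$ be obtained from $\gamma J$ by the updates (1). Given $g$, define $\alpha_j$, newest first, by $q_j\alpha_j=s_j^{\rm T}(g-\sum_{l>j}\alpha_ly_l)$, and put $w=g-\sum_j\alpha_jy_j$. Then $Hg=\gamma Jw+\sum_jb_js_j$, where:*

*(a) the $b_j$ are determined, oldest first, by $y_i^{\rm T}(\gamma Jw+\sum_{j\le i}b_js_j)=q_i\alpha_i$;*

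*(b) $g^{\rm T}Hg=\gamma w^{\rm T}Jw+\sum_jq_j\alpha_j^2$;*

*(c) if $y_l^{\rm T}s_j=0$ for all $l>j$, then $\alpha_j=g^{\rm T}s_j/q_j$ and $b_j=\alpha_j-\gamma y_j^{\rm T}Jw/q_j$.*

**Lemma 2.** *Take any pairs with $q_k>0$, and form $H_k$ with a constant scaling $\gamma$ and memory $0\le m\le\infty$. Then $p_k=s_k^{\rm T}H_k^{-1}s_k/q_k$ satisfies $\prod_{k<N}p_k\ge\prod_{k<N}(1+\gamma\tau_k)^{-1}$.*

*Proof.* The inverse of (1) is
$$H^{-1}\mapsto H^{-1}-\frac{H^{-1}ss^{\rm T}H^{-1}}{s^{\rm T}H^{-1}s}+\frac{yy^{\rm T}}q, \tag{9}$$
and by the standard determinant formula, appending pair $k$ multiplies $\det H_k$ by $p_k$. We claim that discarding the oldest pair $j$ multiplies the determinant by at most $1+\gamma\tau_j$.

Let $\tilde H=(\gamma^{-1}I+y_jy_j^{\rm T}/q_j)^{-1}$. By (9), the update of $\gamma I$ by pair $j$ dominates $\tilde H$. The later updates compose to a map $\Psi(H)=W^{\rm T}HW+W'$ with $W'\succeq0$. The matrix before discarding thus dominates $\Psi(\tilde H)$, and the matrix afterwards is $\Psi(\gamma I)$. Now $\Psi(\gamma I)-\Psi(\tilde H)$ has rank at most one, and $\Psi(\tilde H)\succeq\Psi(\gamma I)/(1+\gamma\tau_j)$. So at most one eigenvalue of $\Psi(\tilde H)$ relative to $\Psi(\gamma I)$ differs from $1$, and it is at least $(1+\gamma\tau_j)^{-1}$. This proves the claim.

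After appending $N$ pairs, discard all those that remain. The matrix returns to $\gamma I$, so $1\le\prod_{k<N}p_k(1+\gamma\tau_k)$. $\square$

### B.2 Proof of Proposition 4.1

Since $\sum_{j=k-m}^k\sigma_jj=\sigma_kn/2$, the definition of $u_k$ gives
$$\sum_{j=k-m}^k\sigma_ju_j=-z_k,\qquad u_{k+n}=u_k-V=\Theta u_k. \tag{10}$$
Identity (6) is equivalent to $g_k^{\rm T}z_k=\sigma_k-K$. Also $\sum_{j=k-m}^{k-1}\beta\tau_j=K-\beta\tau_k$. Pairing (10) with $g_k$ therefore yields $g_k^{\rm T}s_k=\beta\sigma_k-q_k$. It follows that
$$y_k^{\rm T}s_k=q_k,\qquad y_k^{\rm T}s_j=0\ \ (k-m<j<k),\qquad\Pi_Zy_k=\sigma_k\mathbf a .$$
So $q_k,\tau_k,\gamma_k$ are the values that the algorithm computes, and Lemma 1(c) applies. At time $k$ it gives
$$\alpha_j=\beta\sigma_j\tau_j,\qquad J_0w=\nu_kz_k,\qquad b_js_j=\gamma_k\nu_k\sigma_ju_j. \tag{11}$$
By (10), $H_kg_k=-\gamma_k\nu_k\sigma_ku_k=-s_k/t_k$. Hence the orbit is a $0$-run.

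From $g_k^{\rm T}z_k=\sigma_k-K$ we also get
$$g_k^{\rm T}V=2+\mathbf a^{\rm T}z_{k+1}=1+\beta/(\gamma_{k+1}\nu_{k+1}),$$
which completes (a). Part (b) follows from (10) and the uniqueness of $g_k$, because $\Theta$ fixes $Z$.

For (c), write $j=j'+rn$ with $i-m\le j'\le i$. By (a) and (10),
$$g_i^{\rm T}s_j=\beta\sigma_j-q_j\big(\mathbf 1_{j'=i}+r\,g_i^{\rm T}V\big)=-\Big\lfloor\frac{j-i}n\Big\rfloor-1+O(m^{-1/2})\Big(1+\frac{|j-i|}n\Big).$$
If $k>i$, then $D_{ki}=\sum_{j=i}^{k-1}(-g_i^{\rm T}s_j-\frac12)$. If $k<i$, then $D_{ki}=\sum_{j=k}^{i-1}(g_i^{\rm T}s_j+\frac12)$. In both cases each summand has main term $|\lfloor(j-i)/n\rfloor+\frac12|\ge\frac14(1+|j-i|/n)$. For large $m$ each summand is thus at least $\frac15(1+|j-i|/n)$, and summing gives the first bound.

For the second bound, each full period contributes $Q\mathbf e$ to $\Pi_E(x_k-x_i)$. The remaining $\ell'<n$ steps contribute a combination of at most $\ell'+1$ vectors $T_j$, with coefficients at most $3$. Passing to the basis $(o_j)$ is a truncated convolution with a kernel of $\ell^1$-norm at most one. The squared norm of this remainder is therefore at most $36n(\ell'+1)$. $\square$

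### B.3 Proof of Proposition 4.2

Components in $Z\ominus\operatorname{span}(\mathbf a,\mathbf b)$ vanish on the orbit and enter inner products only at second order. So $(A,B)$ is the direct sum of one finite block and identical copies of the block for $\mathbf c$. It suffices to treat $Z=\operatorname{span}(\mathbf a,\mathbf b,\mathbf c)$. Both blocks then pass the test in Proposition 2.2, and their feedbacks combine to a bounded $F$. Dots denote first variations.

**Step 1: a periodic linear problem.** Fix the steps, and vary the gradients subject to $\dot g_{k+n}=\Theta^{-\rm T}\dot g_k$ and $\dot y_k=\dot g_{k+1}-\dot g_k$. Let $\mathcal L$ be the square linear map that sends $(\dot g_k)_{0\le k\le m}$ to the variations of $(H_kg_k/\gamma_k)_{0\le k\le m}$. We show that $\mathcal L$ is invertible for some parameters in (5).

Changing $\zeta$ conjugates $\mathcal L$ by a shear that preserves $J_0$ and commutes with $\Theta$, so we may take $\zeta=0$ here. The entries of $\mathcal L$ are then rational in $(K,\theta)$ and polynomial in $\omega$. The reflection $\mathbf b\mapsto-\mathbf b$ shows that $\det\mathcal L$ is even in $\omega$, so it is a rational function of $(K,\theta)$. It suffices to find one point, not necessarily in (5), where it is defined and nonzero.

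Take $K=0$ and $0<\theta<1/2$. Some $q_k$ may now be negative, but no denominator vanishes, so the algebraic identities of B.2 remain valid. We have $\alpha_j=0$, $\nu_k=-h_k$ and $V\parallel\mathbf b$. Suppose $\mathcal L\dot g=0$, and put $a_{kj}=\dot g_k^{\rm T}u_j$.

At time $k$, the $E$-parts of the stored steps form a basis. Hence, in Lemma 1, both $b_j/\gamma_k$ and $J_0w$ have zero variation. Also $\dot\alpha_j=a_{kj}$. Therefore
$$\Pi_Z\dot g_k=\sum_{j=k-m}^{k-1}a_{kj}\sigma_j\mathbf a. \tag{12}$$
In particular $\dot g_k^{\rm T}V=0$, so $a_{kj}$ is $n$-periodic in each index.

By Lemma 1(b), $g_k^{\rm T}H_kg_k/\gamma_k$ has zero variation. Since $H_kg_k/\gamma_k=h_k\sigma_ku_k$ has zero variation too, $a_{kk}=0$.

Next divide Lemma 1(a) by $\gamma_k$. The vector paired with $y_i$ has zero variation, and by (11) it equals $h_k\sum_{j=i+1}^k\sigma_ju_j$. Differentiating gives
$$\sum_{j=i+1}^k\sigma_j(a_{i+1,j}-a_{ij})=\frac{q_i}{\gamma_kh_k}\,a_{ki},\qquad0<k-i\le m. \tag{13}$$
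These are $nm$ equations for the $nm$ unknowns $a_{kj}$, with $k\ne j$ in $\mathbb Z/n\mathbb Z$. Their coefficients are rational in $\theta$, and those on the right tend to zero as $\theta\to\infty$. The limiting system says that $a_{i+1,j}=a_{ij}$ whenever $j\not\equiv i$. Together with $a_{jj}=0$, this forces $a=0$.

Thus (13) is nonsingular for all but finitely many $\theta$. For the remaining $\theta\in(0,1/2)$ we get $a=0$, then $\Pi_Z\dot g_k=0$ by (12), and finally $\dot g_k=0$. So $\det\mathcal L$ is not identically zero, and we fix $(K,\theta)$ in (5) with $\det\mathcal L\ne0$.

Now suppose that $p\ne0$, $pB=0$ and $pA=zp$ with $|z|\ge1$.

**Step 2: necessarily $z=1$.** Start near $\bar\Sigma$ and use the following controls. Choose $t_k$ so that $g_k^{\rm T}s_k$ has its reference value. Choose $g_{k+1}$ so that its $Z$-part and its products with the last $m$ steps have their reference values.

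For $k\ge n$, Lemma 1(b,c) shows that $t_k$ and the scalar coefficients in (11) have their reference values. The first identity in (10) then holds with $u_j=s_j/q_j$. Hence $\dot s_k$ is eventually $n$-periodic, and $\dot x_{rn}$ is eventually affine in $r$.

Since $\Theta^{-r}=I+rV\mathbf e^{\rm T}$, these variations are eventually polynomial in $r$ after pulling back by $r$ periods. The pulled-back gradient variations are fixed linear functions of the pulled-back step variations. So the whole state variation $\dot\Sigma_r$ is eventually polynomial in $r$. But $p\dot\Sigma_r=z^rp\dot\Sigma_0$ for every $\dot\Sigma_0$, which forces $z=1$.

**Step 3: $z=1$ is impossible.** It suffices to show that $(\dot\Sigma,\dot U)\mapsto(A-I)\dot\Sigma+B\dot U$ is onto, since $p$ annihilates its range.

First ignore the step equations. Set $\dot x_0=0$, $\dot s_1=\dots=\dot s_m=0$ and $\dot g_1=\dots=\dot g_n=0$. The pulled-back final variation minus the initial variation is
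$$\big(\Theta^{-1}\dot s_0,\ -\dot g_0,\ -(\dot s_j,\dot y_j)_{j<0}\big),$$
which can be prescribed freely. The linearized equations $s_k+t_kH_kg_k=0$, for $0\le k\le m$, are left with some residuals. Because $\mathcal L$ is onto, we can cancel them by adding a periodic gradient variation, with $\dot t_k$ chosen to keep $t_k\gamma_k$ fixed. A periodic variation does not change the displayed difference. This proves surjectivity, and Proposition 2.2 applies. $\square$

### B.4 Proof of Proposition 4.3

**The operator $\Omega$.** Let $m_2=\bar v^2/\|\bar g\|^2\le C/m$. There is an even probability density on $[-3,3]$ with second moment $m_2$ and fourth moment $\|V\|^2m_2$. To see this, mix the uniform laws on $[-3,3]$ and $[-a,a]$ while keeping the second moment equal to $m_2$. The ratio of the two moments then takes every value in $(9m_2/5,\,27/5)$, and this interval contains $\|V\|^2$.

Consider the real Hilbert space of square-integrable functions with $\psi(-t)=\overline{\psi(t)}$, and let $\Omega$ be multiplication by $\sqrt{-1}\,t$. The constant function $\psi_0=\|\bar g\|$ and the functions $\Omega\psi_0/\bar v$ and $-\Omega^2\psi_0/\bar v$ have the same Gram matrix as $\bar g,\mathbf e,V$. We may thus identify this space with $\mathbb R\mathbf e\oplus Z$. Set $\Omega=0$ on the rest of $E$. Then
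$$\|\Omega\|\le3,\qquad\Omega\bar g=\bar v\mathbf e,\qquad\Omega\mathbf e=-V .$$
With $\hat g=\bar g/\|\bar g\|$, the function $\hat g^{\rm T}\exp(\phi\Omega)\hat g$ is the characteristic function of a density. It is less than $1$ for $\phi\ne0$ and tends to $0$ as $|\phi|\to\infty$.

The vector $\mathbf a$ is a combination of $\bar g$ and $V=-\Omega^2\bar g/\bar v$ with coefficients $O(m^{-1/2})$. Hence
$$\Pi_Zg_i=(I+N_i)\bar g,\qquad\|N_i\|=O(m^{-1/2}), \tag{14}$$
where $N_i$ is symmetric and commutes with $\Omega$.

**Part (a).** Since $R=I+\eta\Omega+O(\eta^2)$, we have $J_\eta^{1/2}RJ_\eta^{-1/2}=\Theta+O(\eta)$. The action on gradients is $\exp(-\lambda n)$ times the inverse transpose of this operator. Moreover,
$$(R-I)P=\frac Q\eta\mathbf e-\frac Q2V-\frac n{2\|\bar g\|^2}\bar g+O(\eta),$$
so $J_\eta^{1/2}(R-I)P\to x_n$ by (8).

**Part (b).** The map $(X,G,F)\mapsto(RX,RG,\exp(-\lambda n)F)$ preserves (2) and (3). We may therefore shift indices so that $0\le i<n$ and $k=rn+j$, with $r\in\mathbb Z$ and $0\le j<n$. Then (3) follows from part (a), Proposition 4.1(a) and $F_i-F_{i+1}\to1/2$.

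Suppose (2) fails along a sequence with $\eta,\delta\to0$ and $k\ne i$. Put $\phi=r\eta$ and $\rho=\exp(-\lambda nr/2)$. After passing to a subsequence, one of three cases holds.

*Case 1: $r$ is bounded.* By part (a), the data in the coordinates (4) converge to the reference data. By Proposition 4.1, in the limit,
$$D_{ki}\ge(\ell+\ell^2/n)/10,\qquad\|G_k-G_i\|^2\le1,\qquad\mu_0\|X_k-X_i\|^2\le C(\ell+\ell^2/n).$$
So (2) holds strictly when $C_0$ is large.

*Case 2: $|r|\to\infty$ and $\phi\to0$.* Expand $\exp(\phi\Omega)P$ to second order, and use $\rho-1=O(|r|\eta^2)$. The offset of $X_k$ from $R^rP$ contributes $O(1/\eta)$ in $E$ and $O(|r|)$ in $Z$. We obtain
$$\eta\,\Pi_E(X_k-X_i)=rQ\mathbf e+o(|r|),\qquad\Pi_Z(X_k-X_i)=-\tfrac12r^2QV+o(r^2).$$
Also $F_k-F_i=O(|r|)$, and $G_k-G_i$ is bounded. Hence
$$D_{ki}=\tfrac12r^2Q\,g_i^{\rm T}V+o(r^2),\qquad\mu_0\|X_k-X_i\|^2=r^2Q\bar v+o(r^2).$$
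Both $g_i^{\rm T}V$ and $\bar v$ are $1+O(m^{-1/2})$, so (2) holds.

*Case 3: $\phi$ tends to a nonzero limit, possibly infinite.* Put $d=\rho\exp(\phi\Omega)\hat g-\hat g$. Then $(X_k-X_i)/\|P\|=d+o(1+\rho)$. Using $F_0=\mu_0\|P\|^2/2$ and (14),
$$\frac{D_{ki}}{\mu_0\|P\|^2}=\frac{\rho^2-1}2-\hat g^{\rm T}(I+N_i)d+o(1+\rho^2)=\frac{\|d\|^2}2-\hat g^{\rm T}N_id+o(1+\rho^2).$$
If the limit of $\phi$ is finite, then $\rho\to1$ and $d$ has a nonzero limit. In that limit $\hat g^{\rm T}N_id=-\frac12d^{\rm T}N_id$, because $N_i$ is symmetric and commutes with $\Omega$. If the limit is infinite, then $\|d\|^2=(1+o(1))(1+\rho^2)$, so $|\hat g^{\rm T}N_id|\le2\|N_i\|\|d\|^2$.

In either situation, eventually $D_{ki}\ge\frac14\mu_0\|X_k-X_i\|^2$. Furthermore $\|G_k-G_i\|^2=O(1+\rho^2)=o(D_{ki})$, since $\mu_0\|P\|^2\to\infty$. So (2) holds.

Each case gives a contradiction. For the triple $(0,0,0)$, the two left sides of (2) are $F_i$ and $G_i^{\rm T}X_i-F_i$. By (14), both eventually exceed $\frac14\mu_0\|X_i\|^2$, which tends to infinity, while $G_i$ stays bounded. $\square$

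### B.5 Proof of Proposition 4.4

The list consists of two batches, each indexed by $-m\le k<0$. Throughout, $\gamma_k$ denotes the reference scaling. Put
$$d_k=2u_k+\sigma_k\sum_{j=-m}^{k-1}\sigma_ju_j-\sigma_k\mathbf a .$$
By (7), $\Pi_Ed_k=o_k$. Define $\tilde y_k$ by
$$\Pi_Z\tilde y_k=\sigma_k\mathbf a,\qquad\tilde y_k^{\rm T}u_j=\mathbf 1_{j=k}\ \ (j\le k),\qquad\tilde y_k^{\rm T}d_j=0\ \ (j>k).$$
This is possible because the $E$-parts of these $m$ vectors form a basis. Note that $\tilde y_k^{\rm T}d_k=1$.

Let $\tilde\Sigma$ be $\bar\Sigma$ with each $y_k$ replaced by $\tilde y_k$. In a $0$-run, Lemma 1(c) uses $y_k$ only through $\Pi_Zy_k$ and its products with $s_j$ for $j\le k$. These are unchanged, so $\bar U$ reproduces the reference steps.

**First batch.** Apply Gram–Schmidt, without normalizing, to the vectors $J_\eta^{-1/2}d_k$, and call the results $W_k$. The original vectors have squared norms of order $\eta^{-2}$ and mutual products $O(1)$, so $J_\eta^{1/2}W_k\to d_k$. Take the pairs
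$$\Big(W_k,\ \frac{W_k}{\gamma_k\|W_k\|^2}\Big).$$
They satisfy (a), because each $W_k$ is orthogonal to all earlier pairs. In the coordinates (4) they converge to $(d_k,\ o_k/(\gamma_k\|o_k\|^2))$.

Under (S) we make two changes, so that the batch ends with a moderate scaling. We add $(\mathbf c/\sqrt2,\ \sqrt2\,\mathbf c/\gamma_{-1})$ to its last pair. We also put the pair $(h\mathbf c,\mathbf c)$ at the front, where $h=\gamma_{-2}\|W_{-2}\|^2/(2\|W_{-1}\|^2)$ lies between positive absolute constants.

When the last pair is formed, the matrix multiplies $\mathbf c$ by $h$ and $W_{-1}$ by $\gamma_{-2}\|W_{-2}\|^2$. So (a) still holds. The next scaling tends to $\gamma_{-1}=\gamma_{-m}$.

**Second batch.** In the coordinates (4), take successively the pairs $\big(\frac{q_k}{2\gamma_k}H\tilde y_k,\ \tilde y_k\big)$, where $H$ is the current matrix. These satisfy (a) by definition. We show by induction that $H\tilde y_k\to2\gamma_ku_k$, which gives (c).

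By continuity we may compute at $\eta=0$, where the scaling is $\gamma_k$. The memory holds the first-batch pairs with $j\ge k$, followed by the second-batch pairs with $j<k$. In Lemma 1, every $\alpha_j$ vanishes except the oldest.

For the oldest pair, $\alpha=b=\gamma_k$ and $J_0w=\sigma_k\mathbf a$. If it is the modified pair, then instead $\alpha=\gamma_k/2$, $J_0w=\sigma_k\mathbf a-\mathbf c/\sqrt2$ and $b=\gamma_k$. In both cases the vector after this pair is $\gamma_k(\sigma_k\mathbf a+d_k)$. The other first-batch pairs leave it unchanged. Each second-batch pair $j<k$ subtracts $\gamma_k\sigma_k\sigma_ju_j$. The result is $2\gamma_ku_k$.

Finally, for small $\eta$ all products $\hat Y_i^{\rm T}\hat S_i$ lie between positive absolute constants. Also $\|\hat Y_i\|\le C$ and $\eta^2\|\hat S_i\|^2\le Cn$. This gives (b). $\square$

### B.6 Proof of Theorem 3.1

Let $C_0$ be a large absolute constant and $\chi_0=2C_0$. After multiplying $f$ by a constant, we may assume $L=C_0$ under (S), and $\gamma=2$, $L=\chi/2\ge C_0$ under (C). Define $\eta$ by $\mu=\mu_0/C_0$, so that $\eta\to0$ as $\kappa\to\infty$. Fix $\delta$ as in Proposition 4.3(b).

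**The main phase.** Define $\Phi_\eta$ like $\Phi_0$, using an $\eta$-run and pulling back by $R$. Ordinary runs are preserved by $R$, since it is a multiple of an orthogonal map. By Proposition 4.3(a), $\Phi_\eta\to\Phi_0$ uniformly near $(\bar\Sigma,\bar U)$ and near $(\tilde\Sigma,\bar U)$. Indeed, these maps involve only bounded multilinear operations and division by scalars bounded away from zero.

By Proposition 4.2, $\|A+BF\|<1$ in an equivalent norm. With the feedback $U=\bar U+F(\Sigma-\bar\Sigma)$, the map $\Phi_0$ therefore sends each small ball around $\bar\Sigma$ into a concentric ball of smaller radius. For small $\eta$, the map $\Phi_\eta$ sends that ball into itself.

Start near $\tilde\Sigma$, use $\bar U$ for one period, and use the feedback afterwards. If the ball, the initial distance and $\eta$ are small enough, this produces an infinite $\delta$-close ordinary run $(X_k,G_k)_{k\ge0}$. Its points, gradients and values $F_k$ are bounded, uniformly over these initial states. Fix such an $\eta$, small enough also for the last $m$ pairs of Proposition 4.4 to give an initial state in the interior of this neighborhood.

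**The initial phase.** Number the pairs of Proposition 4.4 by $i=-M,\dots,-1$. Starting with empty memory, use the gradients $G_i=-\Lambda^{|i|}\hat Y_i$, followed by $G_0=J_\eta^{1/2}g_0$. Take the step lengths from part (a) of that proposition, and translate the starting point so that $X_0=P$.

The update (1) and both scalings are unchanged when the two members of a pair are multiplied by the same number. So, by induction, as $\Lambda\to\infty$,
$$\Lambda^{-|i|}(X_{i+1}-X_i,\ G_{i+1}-G_i)\to(\hat S_i,\hat Y_i).$$
For large $\Lambda$ we can therefore continue with the main phase.

For $i<0$, define $F_i=F_{i+1}-\frac12G_i^{\rm T}(X_{i+1}-X_i)$. These steps satisfy (3) for large $\Lambda$. If $k$ is any later index or denotes the triple $(0,0,0)$, then, uniformly in $k$,
$$\frac{X_k-X_i}{\Lambda^{|i|}}\to\hat S_i,\qquad\frac{G_k-G_i}{\Lambda^{|i|}}\to\hat Y_i,\qquad\frac{D_{ki}}{\Lambda^{2|i|}},\ \frac{D_{ik}}{\Lambda^{2|i|}}\to\frac12\hat Y_i^{\rm T}\hat S_i .$$
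By Proposition 4.4(b), all these pairs satisfy (2) once $\Lambda$ is large. The remaining pairs satisfy (2) by Proposition 4.3(b).

**Conclusion.** Fix such a $\Lambda$. Given $N$, apply Proposition 2.1 to $(0,0,0)$ and the first $N+1$ triples, in the finite-dimensional span of their points and gradients. We obtain $f\in\mathcal F_{\mu,L}$ with minimum $0$, on which the sequence is an L-BFGS run satisfying (3). After $k\le N$ steps its value is at least $F_0\exp(-\lambda k)$, and
$$\lambda=\frac{\mu_0}{\|\bar g\|^2}\le\frac{20C_0L}{m\kappa}\le\frac{C\chi}{m\kappa}.$$
The theorem follows with $c_0=F_0/F_{-M}$, which does not depend on $N$. $\square$

### B.7 Proof of Theorem 3.2

Let $p_k=s_k^{\rm T}H_k^{-1}s_k/q_k$. The curvature condition gives $q_k\ge(1-c_2)|g_k^{\rm T}s_k|$. Since $s_k$ is parallel to $H_kg_k$,
$$\Delta_k-\Delta_{k+1}\ge c\,\frac{(g_k^{\rm T}s_k)^2}{q_k}=c\,p_k\,g_k^{\rm T}H_kg_k .$$
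Put $r_k=\|g_k\|^2/g_k^{\rm T}H_kg_k$, and recall that $\|g_k\|^2\ge2\mu\Delta_k$ and $\mu\le\tau_k\le L$. As in Jin et al. (2024), we pass to a geometric mean:
$$\frac{\Delta_N}{\Delta_0}\le\exp\Big(-2c\mu\sum_{k<N}\frac{p_k}{r_k}\Big)\le\exp\Big(-2c\mu N\prod_{k<N}\Big(\frac{p_k}{r_k}\Big)^{1/N}\Big).$$
By (9), $r_k\le\|H_k^{-1}\|\le1/\gamma_k+mL$. Under (C), Lemma 2 now gives the first bound.

Under (S), let $\bar\gamma=(\mu L)^{-1/2}$. We may assume $\gamma_0=\bar\gamma$, by adjusting $t_0$. Form $\bar H_k$ and $\bar p_k$ from the same pairs with the constant scaling $\bar\gamma$. By (1), $H_k\preceq\max\{1,\gamma_k/\bar\gamma\}\bar H_k$, so $p_k\ge\bar p_k\min\{1,\bar\gamma\tau_{k-1}\}$ for $k\ge1$. Lemma 2 gives
$$\prod_{k<N}p_k\ge\prod_{k<N}\frac{\min\{1,\bar\gamma\tau_k\}}{1+\bar\gamma\tau_k}\ge(2\sqrt\kappa)^{-N}.$$
Together with $r_k\le(m+1)L$, this is the second bound.

For full BFGS, (9) gives Powell's identity $\operatorname{tr}H_N^{-1}=\operatorname{tr}H_0^{-1}+\sum_{k<N}(\tau_k-r_k)$. The positive definite form $H_N^{-1}$ dominates $I/\gamma$ on the orthogonal complement of $g_0,\dots,g_{N-1}$. Thus $\operatorname{tr}H_N^{-1}\ge\operatorname{tr}H_0^{-1}-N/\gamma$, and the geometric mean of the $r_k$ is at most $L+1/\gamma$. Lemma 2 then gives the first bound with $m$ replaced by $1$. $\square$
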